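# When Dimension Regularization Stays Idle: Training-Time Lower Bounds for Skip-Gram Embeddings of Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Seshadri, Eliassi-Rad, and Ugander proposed training skip-gram graph embeddings by node attraction and occasional re-centering, since repulsion reduces to re-centering near collapse. We prove that this regime can be superpolynomially far away, and that re-centering does almost nothing in the meantime.

We consider $T$ steps of full-batch gradient descent with bounded learning rates, on any $n$-node graph of bounded degree without isolated nodes. The initial embeddings are Gaussian, with expected squared norm $r^2$ at least a constant. The dimension satisfies $d\ge C\log n$, and $d$, $r^2$ and $\log T$ are at most $n^c$. With high probability, three statements hold up to $T\approx\exp(r^2(d/\log n)^c)$, however often we re-center. Re-centering changes the embedding matrix by a vanishing fraction of its norm. Some dot product stays negative. A linear probe explains a vanishing fraction of any fixed node labeling. On graphs of polynomial growth, polylogarithmic dimension gives $T=\exp(n^{\Omega(1)})$. The cause is that attraction reaches only $O(\log\log T)$ hops in $T$ steps.

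In contrast, on a family of two-block expanders, gradient descent on the unsampled skip-gram loss recovers almost all block labels in polynomially many steps when $r$ is a small constant. Attraction with mean and covariance regularization does the same.

## 1 Introduction

Skip-gram methods such as LINE [3] and node2vec [4] pull similar nodes together and push other pairs apart. The push is the expensive part, and it is usually approximated by negative sampling [2]. Liu et al. [1] proposed subtracting the mean embedding from time to time instead.

Their justification has two steps. With vanishing initialization and learning rate, attraction eventually makes all dot products positive. As these products grow, the repulsion gradient approaches the gradient of a penalty on the mean. Neither step says how long this takes, although their experiments suggest that collapse is slow on sparse graphs.

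Can this argument be improved to a polynomial-time guarantee at an ordinary initialization scale? We show that it cannot. Once the dimension is moderately large, the obstruction appears on every bounded-degree graph.

The obstruction is saturation. An edge stops pulling once its dot product is large, and every edge can reach that state using only its own neighborhood. Distant parts of the graph keep unrelated directions, so the mean stays near zero and there is almost nothing to subtract. Skip-gram repulsion also shrinks the embeddings, which keeps edges from saturating. Re-centering does not.

Our contributions are the following.

1. In Section 3.1, we show that from nearly orthogonal initial embeddings, attraction reaches $O(\log\log T)$ hops in $T$ steps, with constants independent of the graph size. We also give a matching example.
2. In Section 3.2, we prove the lower bound for the algorithm of [1], under the assumptions in the abstract. It holds for all re-centering schedules at once.
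3. In Section 4, we separate this algorithm from the loss it is meant to approximate. On two-block expanders, from a small constant initialization scale, the unsampled loss finds the blocks in polynomial time. Regularizing the second moment of the dimensions along with the first also succeeds.

## 2 Related Works

### 2.1 Skip-Gram Training Dynamics

Jaffe et al. [5] show that word2vec is approximately spectral when the embeddings are small, and Karkada et al. [7] solve the dynamics of a quartic approximation. Harker and Bhaskara [6] prove that gradient descent on softmax DeepWalk recovers block models of polynomially large degree from an initialization of norm $n^{-2/3}$. Davison et al. [8] prove community recovery for minimizers of the negative-sampling loss. Our lower bound concerns constant or larger initial norms, where linearizing the sigmoid fails. We know of no earlier training-time lower bound for dimension-mean regularization.

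### 2.2 Slow Dynamics of Logistic Losses

Norms grow only logarithmically under logistic losses [9]. For 2-homogeneous models, Lyu and Li [10] obtain loss of order $1/(t\log t)$ and squared norm of order $\log t$. Their estimates start after the total loss falls below a constant, and their constants depend on the dataset. We prove estimates of this form for each node and edge, from the first step and uniformly in $n$. This uniformity is what gives a lower bound in terms of graph size.

Moroshko et al. [11] identified the role of training accuracy relative to initialization scale in diagonal linear networks. Here the corresponding ratio is $(\log T)/r^2$. When it is small, training is lazy in the sense of [12]. Our results allow it to diverge. Our walk-counting step follows the idea of Lieb–Robinson bounds [13].

### 2.3 Dimension Regularization

Covariance penalties are standard in self-supervised learning [14, 15], and [1] discusses them for spectral embeddings. We do not claim that regularizer as new. Section 4 uses the classical Riccati representation of Oja-type flows [16]. The added work is to follow a signal of relative size $n^{-1/2}$ through an initial nonlinear phase.

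## 3 From Saturated Attraction to Idle Regularization

Let $S$ be the adjacency matrix of a simple graph of similar pairs, with all degrees between $1$ and $\Delta$. Table 1 lists our notation. All proofs are in Appendix A.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $X$, $X_i$ | embedding matrix in $\mathbb R^{n\times d}$ and its $i$th row |
| $Z$ | Gram matrix $XX^\top$ |
| $\sigma$ | logistic function, applied entrywise |
| $W(X)$ | attraction weights $S\odot\sigma(-Z)$ |
| $\vec 1$, $J$ | all-ones vector and $\vec1\vec1^\top/n$ |
| $\mathcal C(X)$ | constriction $\min_{i,j}Z_{ij}$, as in [1] |
| $v(\ell)$ | largest number of nodes in a ball of radius $\ell$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, and Frobenius norm |

The attraction loss, the unsampled skip-gram loss and the mean regularizer are
$$P_{SG}=-\sum_{i,j}S_{ij}\log\sigma(Z_{ij}),\qquad L_{SG}=P_{SG}-\sum_{i,j}(1-S_{ij})\log\sigma(-Z_{ij}),\qquad R=\|X^\top\vec1\|^2 .$$
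After rescaling its parameters, the full-batch augmented algorithm of [1] is
$$X^{t+1}=X^t+\eta_tW(X^t)X^t-\lambda_tJX^t. \tag{1}$$
We allow any $\lambda_t\in[0,1]$, so a step may remove any fraction of the mean. Taking $\lambda_t\equiv0$ gives attraction-only training. Taking $\eta_t=0$ gives a pure re-centering step.

**Standing assumptions.** Fix $\Delta$ and $r_0>0$. The letters $C$ and $c$ denote suitably large and small positive constants. They depend only on $\Delta$ and $r_0$ and may change between occurrences. The initialization scale is $r\ge r_0$. The learning rates are fixed in advance and satisfy $0\le\eta_t\le c/r^2$. We write
$$\tau_t=\sum_{s<t}\eta_s\le t,\qquad q_t=r^2+\log(1+\tau_t).$$
Given a number of steps $T$, let $\ell$ be any radius with
$$\ell\ \ge\ C\left(1+\log\left(1+\frac{\log(1+T)}{r^2}\right)\right). \tag{2}$$

### 3.1 The Reach of Node Attraction

**Definition 1 (Incoherence).** The matrix $X^0$ is $\delta$-incoherent if every entry of $Z^0-r^2I$ has absolute value at most $\delta r^2$.

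Our first result is deterministic. It allows small common shifts $m_t$, which will later be the re-centering steps.

**Proposition 1 (Reach).** *Let $X^0$ be $\delta$-incoherent with $\delta v(\ell)\le c$, and let*
$$X^{t+1}=X^t+\eta_tW(X^t)X^t-\vec1m_t^\top .$$
*At every step $t\le T$ with $\sum_{s<t}\|m_s\|\le\delta/\sqrt{q_T}$:*

*(i) $cq_t\le\|X_i^t\|^2\le Cq_t$ for all $i$.*

*(ii) All entries of $W(X^t)$ are at most $\omega_t$, where $\omega_t=1$ if $\tau_t<1$ and $\omega_t=C/(\tau_tq_t)$ otherwise.*

*(iii) $|\cos(X_i^t,X_j^t)|\le C(\delta v(\ell)+e^{-\ell})$ whenever $i$ and $j$ are more than $2\ell$ hops apart.*

The idea is that attraction multiplies $X^0$ by a nonnegative matrix. While the rows of that matrix stay local, no dot product can be very negative. The edge with the smallest dot product then meets little resistance and saturates at rate $1/(t\log t)$. This rate sums to $O(\log\log t)$, which in turn keeps the rows local.

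The doubly logarithmic rate cannot be improved.

**Proposition 2 (Tightness).** *Let the graph be connected, $\Delta$-regular and edge-transitive, with second eigenvalue at most $\Delta-\gamma$, where $\gamma>0$. Run attraction alone from orthonormal rows (so $d\ge n$), with a constant learning rate $0<\eta\le c$. Some cosine is $o(1)$ for all $t\le\exp(n^c)$. All cosines are at least $1-2/n$ once $\eta t\ge\exp(Cn^{4\Delta/\gamma})$.*

For fixed $\gamma$ and $\eta$, the time to align on such graphs is therefore $\exp(n^{\Theta(1)})$.

### 3.2 A Lower Bound for Dimension-Mean Regularization

**Definition 2 (Fit).** For a unit vector $\chi\in\mathbb R^n$ of node labels, $\operatorname{fit}(X,\chi)$ is the squared norm of the projection of $\chi$ onto the column space of $X$.

This is the fraction of $\chi$ explained by the best linear probe. A Gaussian matrix that has never seen the graph has expected fit $d/n$.

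**Proposition 3 (Main lower bound).** *Let $X^0$ have independent $N(0,r^2/d)$ entries, and fix a unit vector $\chi$. Put $K=d+r^2+\log(1+T)$, and assume*
$$d\ge Cv(\ell)^2\log n,\qquad K\le n^c. \tag{3}$$
*Let $Y^t$ be the attraction-only iterates from $X^0$. With probability at least $1-1/n$, the iterates (1) satisfy the following for all sequences $\lambda_t\in[0,1]$ and all $t\le T$:*

*(a) $\|X^t-Y^t\|_F\le K^C$, whereas $\|Y^t\|_F\ge c\sqrt{nq_t}$.*

*(b) $\operatorname{fit}(X^t,\chi)\le K^C/n$.*

*(c) $\mathcal C(X^t)\le-cq_t/d$.*

We take the exponent in (3) small enough that $K^C\le n^{1/4}$ in (a) and (b). The labeling may depend on the graph, and $\lambda_t$ may be chosen by watching the run. By (c), the positive-constriction hypothesis under which [1] relates repulsion to re-centering fails at every step up to $T$.

The proof uses symmetry. Rotating $X^0$ rotates the whole trajectory, so the mean embedding has no preferred direction. Proposition 1 limits the amplification of initial fluctuations to a power of $\log T$. Gaussian concentration then keeps the mean near zero. All re-centering steps together subtract vectors of total length at most $K^C/\sqrt n$.

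Table 2 gives explicit horizons. Its first two rows follow from (2) and $v(\ell)\le(\Delta+1)^\ell$. The last follows by taking $\ell$ to be a small multiple of $\log n$.

**Table 2: Horizons covered by Proposition 3, for large $n$ and subject to $K\le n^c$.**

| Bounded-degree graph | Initialization | Dimension | $\log(1+T)$ |
|---|---|---|---|
| any | $r\ge r_0$ | $d\ge C\log n$ | $r^2(d/\log n)^c$ |
| any | $N(0,1)$ entries | $d\ge C\log n$ | $d$ |
| $v(\ell)=O(\ell^b)$, e.g. grids | $r\ge r_0$ | $d\ge(\log n)^{2b+1}$ | $n^{\Omega(1)}$ |

## 4 Separating Re-Centering from Repulsion

We now show that Proposition 3 applies to labelings that repulsion learns quickly.

**Definition 3 (Two-block expander).** A $\Delta$-regular graph is a two-block expander if two conditions hold. First, there is a balanced vector $\chi\in\{\pm n^{-1/2}\}^n$ with $S\chi=\alpha\chi$ and $\alpha\ge0.99\Delta$. Second, all eigenvalues of $S$ on $\{\vec1,\chi\}^\perp$ have absolute value at most $\Delta/10^4$.

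Such graphs exist for every sufficiently large constant $\Delta$ and arbitrarily large $n$. By Friedman's theorem [17], a random $(\Delta-1)$-regular graph has all nontrivial eigenvalues at most $3\sqrt\Delta$ in absolute value, with high probability. Take two copies and join each node to its twin. Each eigenvalue $\mu$ becomes $\mu\pm1$, and $\alpha=\Delta-2$.

Besides $L_{SG}$, we consider
$$L_{\rm cov}=P_{SG}+\tfrac14R+\tfrac1{16}\|X^\top X\|_F^2 .$$
The gradients of its two regularizers cost $O(nd^2)$ operations and use no negative pairs.

**Proposition 4 (Recovery).** *There is an absolute constant $r_*>0$ with the following property. On a two-block expander, let $X^0$ have independent $N(0,r^2/d)$ entries, where $\log n\le d\le n^{0.01}$. Consider either $L_{SG}$ with $r_0\le r\le r_*$, or $L_{\rm cov}$ with $r_0\le r\le\sqrt d$. With probability $1-o(1)$, gradient flow reaches*
$$\operatorname{fit}(X,\chi)\ge1-n^{-0.01}$$
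*at a deterministic time $O(\log n)$. Gradient descent with learning rate $n^{-C}$ does so in $O(n^C\log n)$ steps.*

At this fit, the sign of the best linear probe mislabels at most an $n^{-0.01}$ fraction of the nodes.

**The separation.** Take $r=r_0=r_*$ and $C\log n\le d\le n^c$. Gradient descent on $L_{SG}$ reaches fit $1-o(1)$ in polynomially many steps. On the same graph and from the same initialization, every admissible schedule for (1) has fit $o(1)$ for $\exp((d/\log n)^c)$ steps, with high probability. This is superpolynomial when $d$ is a sufficiently large power of $\log n$. It is $\exp(n^{\Omega(1)})$ when $d$ is a small power of $n$.

## 5 Discussion

**Relation to the original findings.** The collapse statement in [1] fixes the graph and sends $r$ to zero. We keep $r$ bounded below and let the graph grow, so the two statements are compatible. Our results also allow attraction to encode local structure, which can be enough for link prediction on highly clustered graphs.

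**Limitations.** Our bounds are asymptotic, and the exponent $c$ deteriorates with $\Delta$. They make no numerical prediction at $d=128$. We do not cover vanishing initialization, mini-batches, growing learning rates, or Adam, which the experiments of [1] use. Proposition 3(b) concerns linear probes only. Proposition 4 treats the unsampled loss, and we do not prove it for a constant number of negative samples. Whether the horizon $\exp(n^{\Omega(1)})$ holds on expanders in polylogarithmic dimension remains open.

## 6 Conclusion

On bounded-degree graphs, with non-vanishing Gaussian initialization and sufficiently large polylogarithmic dimension, full-batch attraction stays away from collapse for superpolynomially many steps. Throughout that period, dimension-mean regularization barely changes the embeddings. Its agreement with skip-gram repulsion near collapse therefore cannot be improved to a general polynomial-time guarantee in this setting. On the two-block expanders that witness the gap, adding a covariance penalty restores polynomial-time recovery.

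## References

[1] D. Liu, A. Seshadri, T. Eliassi-Rad, J. Ugander. Bypassing skip-gram negative sampling: Dimension regularization as a more efficient alternative for graph embeddings. arXiv:2405.00172.

[2] T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. NeurIPS, 2013.

[3] J. Tang, M. Qu, M. Wang, M. Zhang, J. Yan, Q. Mei. LINE: Large-scale information network embedding. WWW, 2015.

[4] A. Grover, J. Leskovec. node2vec: Scalable feature learning for networks. KDD, 2016.

[5] A. Jaffe, Y. Kluger, O. Lindenbaum, J. Patsenker, E. Peterfreund, S. Steinerberger. The spectral underpinning of word2vec. arXiv:2002.12317.

[6] C. Harker, A. Bhaskara. Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248.

[7] D. Karkada, J. Simon, Y. Bahri, M. DeWeese. Closed-form training dynamics reveal learned features and linear structure in word2vec-like models. 2025.

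[8] A. Davison, S. C. Morgan, O. Ward. Community detection guarantees using embeddings learned by node2vec. arXiv:2310.17712.

[9] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[10] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[11] E. Moroshko et al. Implicit bias in deep linear classification: Initialization scale vs training accuracy. NeurIPS, 2020.

[12] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[13] E. Lieb, D. Robinson. The finite group velocity of quantum spin systems. Comm. Math. Phys., 1972.

[14] A. Bardes, J. Ponce, Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. ICLR, 2022.

[15] Q. Garrido, Y. Chen, A. Bardes, L. Najman, Y. LeCun. On the duality between contrastive and non-contrastive self-supervised learning. ICLR, 2023.

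[16] W.-Y. Yan, U. Helmke, J. Moore. Global analysis of Oja's flow for neural networks. IEEE Trans. Neural Networks, 1994.

[17] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Memoirs of the AMS, 2008.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## A Proofs

We use three standard Gaussian estimates [18].

- **(G1)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Lu$ with probability at most $2e^{-u^2/2}$.
- **(G2)** For $\delta\le1$, our Gaussian $X^0$ fails to be $\delta$-incoherent with probability at most $2n^2e^{-cd\delta^2}$.
- **(G3)** For $N\ge d$, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.

We also use two identities. For symmetric $M,M'$, embeddings $X,X'$ with Gram matrices $Z,Z'$, and $D=X-X'$,
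$$\begin{aligned}MX-M'X'&=\tfrac12(M+M')D+\tfrac12(M-M')(X+X'),\\ \langle D,(M-M')(X+X')\rangle&=\langle M-M',Z-Z'\rangle.\end{aligned} \tag{4}$$

### A.1 Proof for Proposition 1

We may assume $\eta_t\le\min\{1/(16\Delta),\,r^2/2\}$. Put $\Omega_t=\sum_{s<t}\eta_s\omega_s$. We first record that
$$q_t\omega_t\le Cr^2,\qquad \sum_{s<t}\eta_sq_s\ge\tfrac12\tau_tq_t,\qquad \Omega_t\le C\big(1+\log(q_t/r^2)\big). \tag{5}$$
The first bound is immediate. For the second, $q_s\ge r^2/2+\log(1+u)$ when $u\in[\tau_s,\tau_{s+1}]$, and $\int_0^\tau\log(1+u)\,du\ge\frac\tau2\log(1+\tau)$ by concavity. For the third, steps with $\tau_s<1$ contribute at most $2$. The remaining steps contribute at most
$$C\int_0^{\tau_t}\frac{du}{(1+u)(r^2+\log(1+u))}=C\log(q_t/r^2).$$

Write $W^s=W(X^s)$ and $v=v(\ell)$. Define
$$\Phi^{t,s}=(I+\eta_{t-1}W^{t-1})\cdots(I+\eta_sW^s),\qquad H^t=r^2\Phi^{t,0}(\Phi^{t,0})^\top,$$
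with $\Phi^{t,t}=I$. The matrix $H^t$ is positive semidefinite. Its entries are nonnegative and nondecreasing in $t$, and $H^0=r^2I$.

We prove by induction that (ii) holds together with
$$\max_{i,j}|Z^t_{ij}-H^t_{ij}|\le C\delta vq_t\le\theta q_t. \tag{6}$$
Here $\theta\le1/8$ is a constant chosen in Step 3. Both claims hold at $t=0$. Assume that they hold at all $s<t$. From earlier instances of (6) we use only the bound $\theta q_s$, so the constants do not accumulate.

**Step 1: upper bound on $H_{ii}^t$.** For an edge $ij$, let $\kappa^s_{ij}=\eta_sW^s_{ij}(H^s_{ii}+H^s_{jj})$. Expanding $H^{s+1}=(I+\eta_sW^s)H^s(I+\eta_sW^s)$ gives
$$H^{s+1}_{ij}-H^s_{ij}\ge\kappa^s_{ij},\qquad H^{s+1}_{ii}-H^s_{ii}\le2\sum_{j\sim i}\kappa^s_{ij}. \tag{7}$$
The first inequality drops nonnegative terms. The second uses $2H_{ij}\le H_{ii}+H_{jj}$, $(WHW)_{ii}\le\Delta\sum_jW_{ij}H_{jj}$ and $\eta_s\Delta\le1$.

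Let $h=\max_iH^t_{ii}$. Fix a constant $\Lambda\ge2$ with $e^{-(\Lambda-1)r_0^2}\le1/(16\Delta)$. Split $\sum_{s<t}\kappa^s_{ij}$ into three parts.

- Steps with $H^{s+1}_{ij}\le\Lambda q_t$ contribute at most $\Lambda q_t$, by (7).
- At most one step crosses this threshold. It contributes at most $2\eta_sh\le h/(8\Delta)$.
- Steps with $H^s_{ij}>\Lambda q_t$ have $Z^s_{ij}\ge(\Lambda-1)q_t$. They contribute at most $2h\tau_te^{-(\Lambda-1)q_t}\le h/(8\Delta)$.

By (7), $h\le r^2+2\Delta\Lambda q_t+h/2$. Hence $h\le Cq_t$.

**Step 2: lower bound on $H^t_{ii}$.** Let $L=\log(1+\tau_t)$. If $L\le r^2$, then $H^t_{ii}\ge r^2\ge q_t/2$.

Otherwise $q_t\le2L$. Take a neighbor $j$ of $i$. If $H^t_{ij}<L/4$, then $Z^s_{ij}\le L/2$ for all $s<t$, so $W^s_{ij}\ge e^{-L/2}/2$. In that case (7) gives
$$H^t_{ij}\ge r^2\tau_te^{-L/2}=2r^2\sinh(L/2)\ge r_0^2L .$$
So $H^t_{ij}\ge\min\{1/4,r_0^2\}L$ in either case. Since $H^t_{ii}\ge(H^t_{ij})^2/H^t_{jj}$, Step 1 gives $H^t_{ii}\ge c_1q_t$.

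The constant $c_1$ does not depend on $\theta$. Steps 1 and 2 also apply at all earlier times.

**Step 3: every edge saturates.** Set $\theta=\min\{1/8,\,c_1/(6\Delta)\}$. Let $\zeta_s$ be the minimum of $Z^s_{ij}$ over edges, and let $w_s=\sigma(-\zeta_s)$ be the largest weight.

For $s<t$, all entries of $Z^s$ are at least $-\theta q_s$, and its diagonal entries are at least $c_1q_s/2$. So for each edge $ij$,
$$\big[(I+\eta_sW^s)Z^s(I+\eta_sW^s)\big]_{ij}\ge Z^s_{ij}+c_1\eta_sq_s\sigma(-Z^s_{ij})-3\Delta\theta\eta_sq_sw_s .$$
The map $z\mapsto z+c_1\eta_sq_s\sigma(-z)$ is nondecreasing on $[\zeta_s,\infty)$. Indeed, its derivative there is at least $1-c_1\eta_sq_s\omega_s$, which is nonnegative by (5) and the bound on $\eta_s$. The shift by $m_s$ lowers a dot product by at most $e_s=C\sqrt{q_s}\|m_s\|$. Therefore
$$\zeta_{s+1}\ge\zeta_s+\tfrac{c_1}2\eta_sq_s\sigma(-\zeta_s)-e_s,\qquad\sum_{s<t}e_s\le C\delta\le1 .$$

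Put $\tilde\zeta_s=\zeta_s+\sum_{u<s}e_u$, which lies in $[\zeta_s,\zeta_s+1]$. Then $\tilde\zeta_{s+1}\ge\tilde\zeta_s+\frac{c_1}2\eta_sq_s\sigma(-\tilde\zeta_s)$. The function $\varphi(z)=z+e^z$ is increasing and convex, and $\varphi'(z)=1/\sigma(-z)$. So $\varphi(\tilde\zeta_s)$ gains at least $\frac{c_1}2\eta_sq_s$ at step $s$. By (5),
$$2e^{\tilde\zeta_t}\ge\varphi(\tilde\zeta_t)\ge\tfrac{c_1}4\tau_tq_t-\delta r^2 .$$
If $\tau_t\ge1$ and $\delta\le c_1/8$, this gives $w_t\le e^{1-\tilde\zeta_t}\le16e/(c_1\tau_tq_t)$. If $\tau_t<1$, we use $w_t\le1$. This proves (ii) at time $t$.

**Step 4: closing the induction.** We have $\Phi^{t,s}\le\exp(\Omega_tS)$ entrywise. By (2) and (5), $\ell\ge e^2\Delta\Omega_t$. Hence the entries of row $i$ of $\Phi^{t,s}$ outside the $\ell$-ball around $i$ sum to at most
$$\sum_{k>\ell}\frac{(\Delta\Omega_t)^k}{k!}\le e^{-2\ell+e^2\Delta\Omega_t}\le e^{-\ell}. \tag{8}$$
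Since $H^t=\Phi^{t,s}H^s(\Phi^{t,s})^\top$ and all entries are nonnegative,
$$r^2\sum_j(\Phi^{t,s}_{ij})^2\le H^t_{ii}\le Cq_t .$$
Cauchy–Schwarz inside the ball and (8) outside it show that each row sum of $\Phi^{t,s}$ is at most $C\sqrt{vq_t}/r$. Now write
$$X^t=\Phi^{t,0}X^0-\sum_{s<t}\Phi^{t,s+1}\vec1m_s^\top .$$
By incoherence, the Gram matrix of the first term is entrywise within $C\delta vq_t$ of $H^t$. The rows of the second term have norm at most $C\delta\sqrt v/r\le C\delta\sqrt{vq_t}$. This proves (6) when $\delta v$ is small enough, and completes the induction.

Part (i) follows from (6) and Steps 1 and 2. For (iii), the two $\ell$-balls are disjoint. So (8) gives
$$H^t_{ij}\le2r^2e^{-\ell}\max_{k,l}\Phi^{t,0}_{kl}\le Ce^{-\ell}q_t .$$
Combining this with (6) and (i) finishes the proof. ∎

### A.2 Proof for Proposition 2

Here $r=1$ and $\delta=0$, so Proposition 1 applies for every $T$. The diameter is at least $\log n/\log(\Delta+1)$. For large $n$, one third of the diameter is an admissible $\ell$ when $T\le\exp(n^c)$. Part (iii) gives the first claim.

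The Gram matrix stays invariant under graph automorphisms, so $W(X^t)=w_tS$ for scalars $w_t$. Thus $Z^t=p(S)^2$, where $p(x)=\prod_{s<t}(1+\eta w_sx)$. Put $\Omega=\eta\sum_{s<t}w_s$. Part (i) gives
$$c\log(1+\eta t)\le p(\Delta)^2\le e^{2\Delta\Omega}.$$
Every other eigenvalue $\mu$ satisfies $0\le(1+\eta w_s\mu)/(1+\eta w_s\Delta)\le e^{-\eta w_s\gamma/2}$. Hence
$$\|Z^t/p(\Delta)^2-J\|\le e^{-\gamma\Omega}\le\big(c\log(1+\eta t)\big)^{-\gamma/(2\Delta)} .$$
At the stated times this is at most $n^{-2}$. Every cosine is then at least $(n-1)/(n+1)\ge1-2/n$. ∎

### A.3 Proof for Proposition 3

#### A.3.1 Lemma for the Proof of Proposition 3

Call $X$ *$t$-saturated* if its squared row norms are at most $Cq_t$ and the entries of $W(X)$ are at most $C\omega_t$. Here $C$ is a fixed, sufficiently large constant. Let $F(X)=X+\eta_tW(X)X-\lambda JX$, where $\lambda\in[0,1]$.

**Lemma 1.** *If $X$ and $X'$ are $t$-saturated, then*
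$$\begin{aligned}\|F(X)-F(X')\|_F&\le(1+C\eta_t\omega_t)\|X-X'\|_F,\\ \|W(X)X-W(X')X'\|_F&\le C\omega_tq_t\|X-X'\|_F .\end{aligned}$$

*Proof.* Write $W=W(X)$, $W'=W(X')$, $D=X-X'$ and $G=(W-W')(X+X')$. Since $\sigma(-z)$ is decreasing, (4) gives $\langle D,G\rangle=-\Gamma$, where
$$\Gamma=\sum_{i,j}|W_{ij}-W'_{ij}|\,|Z_{ij}-Z'_{ij}| .$$
The bound $\sigma'\le\sigma$ gives $|W_{ij}-W'_{ij}|\le C\omega_tS_{ij}|Z_{ij}-Z'_{ij}|$. Since degrees are bounded,
$$\|G\|_F^2\le Cq_t\|W-W'\|_F^2\le Cq_t\omega_t\Gamma .$$
By (5) and the bound on $\eta_t$, it follows that
$$\|D+\eta_tG\|_F^2=\|D\|_F^2-2\eta_t\Gamma+\eta_t^2\|G\|_F^2\le\|D\|_F^2 .$$
The first claim now follows from $\|I-2\lambda J\|\le1$, $\|W+W'\|\le C\omega_t$ and
$$F(X)-F(X')=\tfrac12(I-2\lambda J)D+\tfrac12(D+\eta_tG)+\tfrac{\eta_t}2(W+W')D .$$
For the second claim, $\sum_{i,j}S_{ij}(Z_{ij}-Z'_{ij})^2\le Cq_t\|D\|_F^2$. So $\|G\|_F\le C\omega_tq_t\|D\|_F$, and (4) applies. ∎

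#### A.3.2 Proof for Proposition 3

Take $\delta=C\sqrt{\log n/d}$, and let $\mathcal G$ be the set of $\delta$-incoherent matrices. By (3), $\delta v(\ell)\le c$. By (G2), $X^0\in\mathcal G$ except with probability $n^{-2}$. Write $\operatorname{av}(X)=X^\top\vec1/n$ for the mean row. We choose the exponent in $K\le n^c$ last, so that every quantity $K^C/\sqrt n$ below is as small as needed.

**Step 1: attraction preserves isotropy.** By Proposition 1, Lemma 1 and (5), the map $X^0\mapsto Y^t$ is Lipschitz on $\mathcal G$ with constant $e^{C\Omega_T}\le K^C$. It commutes with right multiplication by any orthogonal matrix $O$, and $\mathcal G$ is invariant under this action.

Suppose that $f$ is $L$-Lipschitz on $\mathcal G$ and that $f(XO)=-f(X)$ for some orthogonal $O$. Extend $f$ to all matrices by McShane's formula $\tilde f(X)=\inf_{X'\in\mathcal G}\{f(X')+L\|X-X'\|_F\}$. The function $\frac12(\tilde f(X)-\tilde f(XO))$ is $L$-Lipschitz, agrees with $f$ on $\mathcal G$, and has Gaussian mean zero. By (G1),
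$$\Pr\big[X^0\in\mathcal G,\ |f(X^0)|>Lru/\sqrt d\,\big]\le2e^{-u^2/2}.$$

We apply this for each $t\le T$, with $Y=Y^t$, to three families of functions. All are $K^C$-Lipschitz on $\mathcal G$, by Lemma 1 and $\|Y\|_F\le C\sqrt{nq_t}$.

- The coordinates of $Y^\top\chi$, $\sqrt n\operatorname{av}(Y)$ and $\sqrt n\operatorname{av}(W(Y)Y)/\omega_t$. Here $O=-I$.
- The entries $(Y^\top Y)_{kl}/\sqrt n$ with $k\ne l$. Here $O$ reflects coordinate $k$.
- The differences $((Y^\top Y)_{kk}-(Y^\top Y)_{ll})/\sqrt n$. Here $O$ swaps coordinates $k$ and $l$.

There are at most $5d^2(T+1)\le5K^2e^K$ functions, and $K\ge\log n$. Take $u=C\sqrt K$. With probability at least $1-1/n$, we have $X^0\in\mathcal G$ and, for all $t\le T$,
$$\|Y^\top\chi\|\le K^C,\qquad\|\operatorname{av}(Y)\|\le\frac{K^C}{\sqrt n},\qquad\|\operatorname{av}(W(Y)Y)\|\le\frac{\omega_tK^C}{\sqrt n}, \tag{9}$$
$$\big\|Y^\top Y-\tfrac1d\|Y\|_F^2\,I\big\|\le K^C\sqrt n. \tag{10}$$
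This event does not involve $(\lambda_t)$. The rest of the proof is deterministic.

**Step 2: the total re-centering is small.** Let $\mu_s=\operatorname{av}(X^s)$ and $m_s=\lambda_s\mu_s$. We show by induction on $t\le T$ that
$$\sum_{s<t}\|m_s\|\le\delta/\sqrt{q_T}.$$
Assume this for some $t<T$. By Proposition 1, $X^s$ is $s$-saturated for every $s\le t$.

Define $b_0=0$ and $b_{s+1}=(1-\lambda_s)b_s+\lambda_s\operatorname{av}(Y^s)$, and put $\tilde Y^s=Y^s-\vec1b_s^\top$. By (9), $\|b_s\|\le K^C/\sqrt n$. So the Gram matrices of $\tilde Y^s$ and $Y^s$ differ entrywise by at most $1$, and $\tilde Y^s$ is also $s$-saturated. By construction,
$$\tilde Y^{s+1}=\tilde Y^s+\eta_sW(Y^s)Y^s-\lambda_sJ\tilde Y^s .$$
This is update (1) with the attraction evaluated at $Y^s$ instead of $\tilde Y^s$. The two parts of Lemma 1 give
$$\|X^{s+1}-\tilde Y^{s+1}\|_F\le(1+C\eta_s\omega_s)\|X^s-\tilde Y^s\|_F+C\eta_s\omega_sq_s\sqrt n\,\|b_s\| .$$
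Iterating from $X^0=\tilde Y^0$ and using $e^{C\Omega_T}\le K^C$, we obtain
$$\|X^s-Y^s\|_F\le K^C\qquad(s\le t). \tag{11}$$

Let $\nu_s=\operatorname{av}(W(X^s)X^s)$. By (9), (11) and Lemma 1, $\|\nu_s\|\le\omega_sK^C/\sqrt n$ for $s\le t$. Since $\mu_{s+1}=(1-\lambda_s)\mu_s+\eta_s\nu_s$, we have $\|m_s\|\le\|\mu_s\|-\|\mu_{s+1}\|+\eta_s\|\nu_s\|$. Summing gives
$$\sum_{s\le t}\|m_s\|\le\|\mu_0\|+\frac{\Omega_TK^C}{\sqrt n}\le\frac{K^C}{\sqrt n}\le\frac1K\le\frac\delta{\sqrt{q_T}} .$$
This closes the induction. So (11) and Proposition 1 hold up to step $T$, which proves (a).

**Step 3: fit and constriction.** By (10), (11) and Proposition 1(i), the smallest singular value of $X^t$ is at least $c\sqrt{n/d}$. By (9) and (11), $\|(X^t)^\top\chi\|\le K^C$. The fit is at most the square of the latter divided by the square of the former. This proves (b).

Let $B=Cq_t$ bound the absolute values of all entries of $Z=Z^t$. Expanding $\sum_{i,j}(Z_{ij}-\mathcal C)(B-Z_{ij})\ge0$ and using $\sum_{i,j}Z_{ij}=n^2\|\mu_t\|^2$ gives
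$$\mathcal C\le2\|\mu_t\|^2-\frac{\|Z\|_F^2}{n^2B}.$$
Since $Z$ has rank at most $d$, we have $\|Z\|_F^2\ge(\operatorname{tr}Z)^2/d\ge cn^2q_t^2/d$. Also $\|\mu_t\|^2\le K^C/n$, by (9) and (11). This proves (c). ∎

### A.4 Proof for Proposition 4

In this section $t$ is continuous time. We write $\|\cdot\|_{2,\infty}$ for the largest row norm and $\|\cdot\|_\infty$ for the largest absolute row sum. The symbol $\asymp$ means equality up to constant factors.

**Step 1: a common form for both flows.** The gradient flows of $\frac12L_{SG}$ and $L_{\rm cov}$ exist for all time, since both losses are smooth and nonnegative. They are
$$\dot X=(S-\sigma(Z))X\qquad\text{and}\qquad\dot X=\big(2W(X)-\tfrac n2J-\tfrac14Z\big)X .$$
Both can be written as
$$\dot X=(B+E)X-\tfrac14XX^\top X,\qquad B=S-\tfrac n2J,$$
with $E$ symmetric. In the first case $|E_{ij}|\le|Z_{ij}|^3/48$. In the second, $|E_{ij}|\le S_{ij}|Z_{ij}|/2$. Put $\varepsilon=\|E\|_\infty\ge\|E\|$ and $\rho=\|X\|_{2,\infty}$. Then
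$$\varepsilon\le\rho^4\|X\|^2\quad\text{for }L_{SG},\qquad\qquad\varepsilon\le\Delta\rho^2\quad\text{for }L_{\rm cov}. \tag{12}$$

Let $\dot M=-\frac14MX^\top X$ with $M(0)=I$, and set $U=XM^{-1}$. Differentiating gives
$$\dot U=(B+E)U,\qquad Q:=(MM^\top)^{-1}=I+\tfrac12\int_0^tU^\top U. \tag{13}$$
The matrices $U$ and $X$ have the same column space. Since $S$ commutes with $J$, for large $n$ we have $\|e^{tB}\|\le e^{\alpha t}$ and $\|e^{tB}\|_\infty\le2e^{\Delta t}$.

Pair each node of one block with a node of the other. Let $\partial X$ be the $(n/2)\times d$ matrix of within-pair differences, oriented so that its rows sum to $\sqrt nX^\top\chi$. Put $a=r\sqrt{n/d}$. By (G1) and (G3), the following hold with probability $1-o(1)$:

- All singular values of $X^0$ and of $\partial X^0$ are $(1+o(1))a$.
- $\|X^0\|_{2,\infty}\le3r$ and $\|JX^0\|\le3r=o(a)$.

We work on this event. It is invariant under swapping the two rows of any pair.

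**Step 2: the embeddings shrink.** Let $t_0=1/(100\Delta)$. As long as $t\le t_0$ and $\int_0^t\varepsilon\le1/100$, Duhamel's formula for (13) gives
$$\|U-X^0\|\le a/10,\qquad\|U\|_{2,\infty}\le7r .$$
All eigenvalues of $Q$ are then $\asymp1+a^2t$. Hence, with absolute constants,
$$\rho^2\le\frac{Cr^2}{1+a^2t},\qquad\text{all singular values of $X$ and $\partial X$ are}\ \asymp\frac a{\sqrt{1+a^2t}}. \tag{14}$$
By (12), $\int_0^t\varepsilon\le Cr^4$ for $L_{SG}$, and $\int_0^t\varepsilon=O(d\log n/n)$ for $L_{\rm cov}$. Both are below $1/200$ when $r_*$ is small and $n$ is large. By continuity, these estimates hold on all of $[0,t_0]$.

The same argument applies to the flow $\bar X$ that starts at $X^0$ and has $S$ replaced by $0$.

**Step 3: the block signal survives.** Let $t_1=n^{-0.6}$, so that $a^2t_1\to\infty$. The flow $\bar X$ commutes with row permutations, and independent random swaps within pairs preserve the law of $X^0$. So $\sqrt n\bar X(t_1)^\top\chi$ has the law of $\sum_p\xi_pg_p$. Here $g_p$ are the rows of $\partial\bar X(t_1)$, and $\xi_p$ are independent uniform signs.

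Given the $g_p$, the squared norm of this sum has mean $\sum_p\|g_p\|^2\asymp d/t_1$, by (14). Its variance is at most $2\sum_{p,p'}\langle g_p,g_{p'}\rangle^2\le Cd/t_1^2$. By Chebyshev's inequality, except with probability $O(1/d)$,
$$\|\bar X(t_1)^\top\chi\|\asymp\sqrt{d/(nt_1)}=\sqrt d\,n^{-0.2}. \tag{15}$$

We next compare $X$ with $\bar X$. The graph-free vector field is $-f(Z)X$, where $f=\sigma$ or $f(z)=\frac12+\frac z4$ acts entrywise. In both cases $f$ is increasing and $f(Z)\succeq-\varepsilon I$. The graph adds a term of Frobenius norm at most $2\Delta\|X\|_F\le C\sqrt{d/t}$. Let $\bar\varepsilon$ denote the value of $\varepsilon$ along $\bar X$. By (4),
$$\tfrac{d}{dt}\|X-\bar X\|_F\le\tfrac12(\varepsilon+\bar\varepsilon)\|X-\bar X\|_F+C\sqrt{d/t}.$$
Hence $\|X(t_1)-\bar X(t_1)\|_F\le C\sqrt d\,n^{-0.3}$, and (15) also holds for $X$. The singular values of $M(t_1)^{-1}$ are $\asymp a\sqrt{t_1}$. So the vector $u=U(t_1)^\top\chi$ satisfies $\|u\|\asymp r$.

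**Step 4: the signal grows.** Define $t_*$ by $e^{\alpha(t_*-t_1)}=n^{0.51}$. Then $t_*=O(\log n)$ and $e^{\Delta(t_*-t_1)}\le n^{0.52}$. Consider times $t\in[t_1,t_*]$ for which
$$\int_{t_1}^t\varepsilon\le n^{-0.55}. \tag{16}$$
For these times $\|U(t)\|\le2ae^{\alpha(t-t_1)}$. Duhamel's formula then places $U(t)$ within $2an^{-0.04}$ of $e^{(t-t_1)B}U(t_1)$ in spectral norm. By the eigenvalue assumption,
$$U(t)=e^{\alpha(t-t_1)}\chi u^\top+N(t),\qquad\|N(t)\|\le an^{0.001}. \tag{17}$$
In particular, $\|U(t)\|\le Ca\sqrt d\,n^{0.01}$.

We also need a bound on the rows. Let $\Pi=J+\chi\chi^\top$, which averages within blocks. For every integer $k\ge0$, a weighted geometric mean gives
$$\|S^k(I-\Pi)\|_\infty\le\min\{2\Delta^k,\ \sqrt n(\Delta/10^4)^k\}\le2n^{1/8}(\Delta/10)^k .$$
Summing the exponential series yields $\|e^{(t-t_1)B}(I-\Pi)\|_\infty\le2n^{0.18}$. Under $e^{(t-t_1)B}$, the $J$-component of $U(t_1)$ contracts, and the $\chi$-component has row norms at most $Crn^{0.01}$. Duhamel's formula and (16) give
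$$\sup_{[t_1,t]}\|U\|_{2,\infty}\le Crn^{0.18}+2n^{0.52-0.55}\sup_{[t_1,t]}\|U\|_{2,\infty}.$$
Thus $\|U\|_{2,\infty}\le Crn^{0.18}$.

We now check that (16) persists. For $t\ge t_0$ we have $Q(t)\succeq Q(t_0)\succeq ca^2I$. So $\rho^2\le Cdn^{-0.64}$ and $\|X\|^2\le Cdn^{0.02}$. By (12), the interval $[t_0,t]$ contributes $O(dn^{-0.64}\log n)$ to the integral, for either loss. By (12) and (14), the interval $[t_1,t_0]$ contributes $O(d^2n^{-0.8})$. Since $d\le n^{0.01}$, the total is $o(n^{-0.55})$. By continuity, (16) holds up to $t_*$.

At $t_*$, the first term of (17) has norm $\asymp a\sqrt d\,n^{0.01}$. Therefore the probe $y=M(t_*)^{-1}u/(n^{0.51}\|u\|^2)$ satisfies
$$\|X(t_*)y-\chi\|\le Cn^{-0.009}.$$
The fit is at least $1-Cn^{-0.018}$, which proves the claim for gradient flow.

**Step 5: gradient descent.** The trajectory satisfies $\|X\|_F\le n$ on $[0,t_*]$, and $\|y\|\le n^C$ by (13). On the ball $\|X\|_F\le2n$, the vector field $\Psi$ is bounded by $n^C$, and both $\Psi$ and $\varepsilon$ are $n^C$-Lipschitz.

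We have $\Psi(X)=(B+E-Z/4)X$. Each entry of $B+E-Z/4$ is a nonincreasing function of the corresponding entry of $Z$, and $B+E-Z/4\preceq(\Delta+\varepsilon)I$. By (4),
$$\langle X-X',\Psi(X)-\Psi(X')\rangle\le\big(\Delta+\tfrac12\varepsilon(X)+\tfrac12\varepsilon(X')\big)\|X-X'\|_F^2 .$$

The linear interpolation of gradient descent with learning rate $\eta$ solves the flow equation up to an error $\eta n^C$. Let $D(t)$ be its Frobenius distance from $X(t)$. While $D\le n^{-C}$, we have
$$\dot D\le(\Delta+\varepsilon+1)D+\eta n^C .$$
Since $\int_0^{t_*}\varepsilon\le1$ and $t_*=O(\log n)$, Gronwall's inequality gives $D\le\eta n^{C}$. So if $\eta$ is a sufficiently small inverse power of $n$, the condition on $D$ holds throughout. Applying $y$ to the iterate nearest to time $t_*$ then gives a vector within $1/n$ of $X(t_*)y$. The same bound on the fit follows. ∎
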